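# Near-Optimal Average Precision in Polynomial Time for Linearly Sortable Queries with Many Relevant Documents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structural SVMs find the global optimum of a relaxation of mean average precision (MAP). We ask when MAP itself can be optimized efficiently. We assume that judgments are independent given the query, and that some linear function of $N$ features sorts each query's documents by probability of relevance. The map from score to probability may be any monotone function, and may change arbitrarily between queries. We give a polynomial-time cutting plane algorithm that finds a linear function within $\epsilon$ of the Bayes-optimal MAP, provided each query has $\tilde O(N^3/\epsilon^{10})$ relevant documents in expectation. No margin, smoothness or condition on the feature distribution is needed, and the corpus size enters this bound only through logarithms. We also show that $N^{o(1)}$ relevant documents per query do not suffice for efficient statistical query learners, which can be held to MAP $\epsilon$ when a linear function attains $1-\epsilon$.

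**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]

**General Terms:** Algorithms, Theory

**Keywords:** Average Precision, Learning to Rank, Cutting Planes, Statistical Queries

## 1. INTRODUCTION

Yue, Finley, Radlinski and Joachims [22] sought an efficient way to find the best linear ranking function under MAP. Their algorithm globally minimizes a hinge-loss upper bound on the MAP loss. This does not guarantee that the resulting MAP is near the best possible.

Later work has approached such a guarantee in two ways. The first studies calibration under arbitrary label distributions. There, no convex function of document scores is calibrated for average precision [4]. A calibrated surrogate with quadratically many outputs exists, but it gives up prediction by sorting [18].

The second approach assumes that the probability of relevance is an unknown monotone function, or *link*, of a linear score. The efficient algorithms in this line fit one link to all the data, and require Lipschitz links with bounded weights [12, 13, 14, 15] or Gaussian features [21]. A single link suits retrieval poorly, since the right threshold may vary with the query [22, Section 5.2.1]. Query-specific intercepts and links have been used in practical training objectives [1, 2]. However, they bring a computational obstacle. With two documents per query, one of them relevant with probability $1/2$, the model contains halfspaces with Massart noise. Approaching the Bayes error for that problem is hard under a subexponential Learning with Errors assumption [8].

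In this paper, we show that this obstacle depends on the number of relevant documents per query. Once that number exceeds a fixed polynomial in the number of features, the inverse accuracy and logarithmic factors, MAP can be optimized in polynomial time. Every query may have its own discontinuous link, the margin may be exponentially small, and relevant documents may be a vanishing fraction of the corpus. We know of no earlier guarantee of this kind. When the number is subpolynomial, efficient statistical query learners can do essentially no better than a random ranking.

Several tools have precedents. Our reweighting is a version of the leverage reduction of Cohen et al. [6], and plays the role that outlier removal and Forster transforms play for noisy halfspaces [3, 9]. Our probability updates follow Kalai's correlation boosting [14] and multicalibration [11]. Chen et al. [5] used cutting planes for proper learning under noise. Our lower bound adapts the hidden periodic structure, small shifts and polynomial lifting of [7, 17] to entire lists.

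We first state the results. We then describe the algorithm, prove it correct and bound its running time. We end with the lower bound.

## 2. THE LEARNING PROBLEM

A query over a corpus of $M\ge2$ documents consists of observed feature vectors $\phi_1,\dots,\phi_M\in\mathbb Z^N$ and hidden probabilities $p\in[0,1]^M$. Rational features can be scaled to integers. Given the query, the judgments $y_i\in\{0,1\}$ are independent with $\mathbb E y_i=p_i$. The expected number of relevant documents is $R=\sum_i p_i$. For a set $H$ of documents we write $p(H)=\sum_{i\in H}p_i$, and likewise for other vectors.

If a ranking $\sigma$ puts document $\sigma(j)$ in position $j$, its average precision is

$$\mathrm{AP}(\sigma,y)=\frac1{\|y\|_1}\sum_{j=1}^M y_{\sigma(j)}\,\frac{y_{\sigma(1)}+\dots+y_{\sigma(j)}}{j},$$

with $\mathrm{AP}(\sigma,0)=0$. MAP is its mean over queries. A weight vector $\mathbf w$ gives the ranking $\sigma_{\mathbf w}$ by descending $\mathbf w^T\phi_i$, with ties broken by index. Its *regret* on a query is

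$$\max_\sigma \mathbb E_y\,\mathrm{AP}(\sigma,y)-\mathbb E_y\,\mathrm{AP}(\sigma_{\mathbf w},y).$$

The comparison is thus with an unrestricted ranker that knows $p$.

We say that $\mathbf w^*$ *sorts* a query if $p_i>p_j$ implies $\mathbf w^{*T}\phi_i>\mathbf w^{*T}\phi_j$. Equivalently, $p_i=g(\mathbf w^{*T}\phi_i)$ for some nondecreasing $g$, which may depend on the query.

**THEOREM 1.** *There are an absolute constant $C$ and a deterministic algorithm as follows. Given $n$ judged queries and $\epsilon,\delta\in(0,1/2)$, it outputs $\mathbf w$ in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$. Put*

$$\Lambda=\lceil\log_2(2nM/\delta)\rceil,\qquad R_0=CN^3\Lambda^6\left(\frac{\ln(1/\epsilon)}{\epsilon}\right)^{10}.$$

*(a) Suppose one vector sorts all $n$ queries. With probability at least $1-\delta$ over the judgments, $\mathbf w$ has regret at most $\epsilon$ on every training query with $R\ge R_0$.*

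*(b) Suppose the queries are i.i.d., a fixed vector sorts them almost surely, $R\ge R_0$ almost surely, and $n\ge CN\Lambda/\epsilon^2$. With probability at least $1-2\delta$, the expected regret of $\mathbf w$ on a new query is at most $2\epsilon$, and its training MAP is within $4\epsilon$ of the maximum over all linear functions.*

A *statistical query (SQ) learner* [16] adaptively requests expectations of $[-1,1]$-valued functions, which we call *statistics*, and receives each within a tolerance. We allow a statistic to depend arbitrarily on all the features and judgments of one query. The learner may output any ranking function.

**THEOREM 2.** *For every $k\ge1$ there is $\gamma=\Omega(1/(k\ln^2(k+1)))$ with the following property. For every $\epsilon\in(0,1/2)$ and all sufficiently large $N$, there is a family of query distributions with $N$ features and $M\le N$ documents such that:*

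*(a) In each distribution, every query has $R\ge N^\gamma$, and one vector sorts all queries and has MAP at least $1-\epsilon$.*

*(b) Every SQ learner that requests at most $N^k$ statistics with tolerance $N^{-k}$ has expected MAP at most $\epsilon$ on some member of the family, for some valid answers.*

### 2.1 Ordering vs Probabilities

Table 1 shows three queries sorted by the same score. No shared probability model fits them, yet one ranking is optimal for all three.

| $\mathbf w^{*T}\phi$ | 1000 | 3 | 2 | 1 |
|---|---|---|---|---|
| $p$, query 1 | 1 | 1 | 0 | 0 |
| $p$, query 2 | 0.2 | 0.1 | 0.1 | 0.01 |
| $p$, query 3 | 0.5 | 0.5 | 0.5 | 0.5 |

**Table 1: One ordering with three links**

One motivation in [22] is that an ordering should need less data than probabilities do. Statistically, no lower bound on $R$ is needed: the uniform convergence argument in Section 3.3 shows that exhaustively maximizing training MAP succeeds for any $R$. Theorem 2 shows that efficient SQ learners cannot match this. Its construction mixes queries like the first and the third.

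### 2.2 MAP vs Distance to Monotonicity

Define $\psi(t)=t(2+\ln(1/t))$ on $(0,1]$, with $\psi(0)=0$ and $\psi(t)=2$ for $t>1$. This function is concave and nondecreasing.

**LEMMA 1.** *If $R>0$ and $m\in[0,1]^M$ is nonincreasing along $\sigma_{\mathbf w}$, then the regret of $\mathbf w$ is at most $4\psi(3\|p-m\|_1/R)$.*

PROOF. Exchanging adjacent documents $i,j$ matters only when exactly one is relevant. Conditioning on the other judgments, the expected benefit of putting $i$ first is a nonnegative multiple of $p_i(1-p_j)-p_j(1-p_i)=p_i-p_j$. Sorting by probability is therefore optimal, an instance of the probability ranking principle [19]. In particular, $\sigma_{\mathbf w}$ is optimal for judgments drawn from $m$.

Now fix any ranking. Let $y\le y'$ differ in $h\ge1$ places, and let $r=\|y'\|_1$. In passing from $y$ to $y'$, each new relevant document adds at most 1 to the sum of precisions. The $j$th old one gains at most $\min(1,h/j)$. The sum grows by at most $2h+h\ln(r/h)$, so AP rises by at most $\psi(h/r)$. It falls by at most $h/r$, since the sum does not decrease.

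For probability vectors $p\le p'$, couple the judgments so that $y\le y'$. Reading $0/0$ as 0 and using $1/(1+x)=\int_0^1(1-s)^x\,ds$,

$$\mathbb E\frac hr=\sum_i(p'_i-p_i)\int_0^1\prod_{j\ne i}(1-sp'_j)\,ds\le\frac{3\|p'-p\|_1}{\|p'\|_1},$$

because the product is at most $3e^{-s\|p'\|_1}$. Compare both $p$ and $m$ with $p'=\max(p,m)$ and apply Jensen's inequality. The expected AP of any ranking differs under $p$ and $m$ by at most $2\psi(3\|p-m\|_1/R)$. Applying this to $\sigma_{\mathbf w}$ and to an optimal ranking gives the claim. □

## 3. OPTIMIZING AVERAGE PRECISION

The vectors that sort all training queries form a convex cone, which we cannot observe. As in [22], we generate constraints one query at a time. Our constraints have no slack variables, so each must hold on the whole cone despite the noise.

**Algorithm 1: Cutting plane algorithm**

1. Start the ellipsoid method with the radius and iteration limit of Section 3.2.2.
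2. Run Algorithm 2 on each training query at the current center $\mathbf w$.
3. If every query accepts, return $\mathbf w$.
4. Otherwise some query returns a vector $\mathbf v$. Keep the halfspace $\{\mathbf w':\mathbf v^T\mathbf w'\ge\mathbf v^T\mathbf w\}$ and go to step 2. If $\mathbf v=0$ or the limit is reached, return $\mathbf w$.

### 3.1 Damping

A sum of scores over documents may be dominated by one document, and hence by one noisy judgment. We prevent this for all score functions at once by reducing a few weights. Put $D=N+1$.

**LEMMA 2.** *Given a set $B$ of documents and an integer $1\le K\le|B|$, a deterministic polynomial-time procedure finds $\alpha\in[0,1]^B$, with at most $12DK$ entries different from 1, such that*

$$K\|u\|_\infty\le\|u\|_1\quad\text{whenever }u_i=\alpha_if(\phi_i)\text{ for an affine }f.\tag{1}$$

PROOF. Maintain an active set $I$, initially $B$, and integers $e_i\ge0$, initially zero. Set $\alpha_i=2^{-e_i}$ on $I$ and $\alpha_i=0$ elsewhere. Let $r$ be the rank of the active vectors $(\phi_i,1)$. Keeping $r$ suitable coordinates turns them into integer vectors $z_i$ spanning $\mathbb R^r$, on which affine functions of $\phi_i$ become linear forms. Define

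$$G=\sum_{i\in I}\alpha_i^2z_iz_i^T,\qquad \ell_i=\alpha_i^2z_i^TG^{-1}z_i.$$

Then $\ell_i\in[0,1]$ and $\sum_i\ell_i=r$. For $s\ge1$ let $E_s=\{i\in I:e_i\ge s\}$, and let $d_s$ be the drop in rank caused by removing $E_s$. Repeatedly apply the first applicable rule, stopping when none applies or $I$ is empty:

1. If $|E_s|<3Kd_s$ for some $s$, remove $E_s$ from $I$ and reset all $e_i$ to zero.
2. If some $\ell_i>1/K$, increase $e_i$ by one.
3. If some $e_i>0$ has $\ell_i<1/(12K)$, decrease $e_i$ by one.

Rule 1 lowers the rank, so it applies at most $D$ times. Between its applications, consider $\Phi=\ln\det G+\sum_ie_i/(2K)$. Rules 2 and 3 multiply $\det G$ by $1-3\ell_i/4$ and $1+3\ell_i$, respectively. Each therefore lowers $\Phi$ by at least $1/(4K)$.

Suppose Rule 1 does not apply. A basis chosen greedily in order of increasing $e_i$ has $d_s$ members in $E_s$. Its exponents sum to $\sum_sd_s\le\sum_ie_i/(3K)$. By Cauchy–Binet and integrality, $\det G\ge4^{-\sum_ie_i/(3K)}$, so $\Phi\ge0$. After each reset, $\Phi$ is polynomially bounded in the input length. Hence the number of steps and all bit lengths are polynomial.

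At termination, Rule 1 has removed at most $3K(D-r)$ documents, and at most $12Kr$ active documents have $e_i>0$. Finally, Cauchy–Schwarz gives $u_i^2\le\ell_i\|u\|_2^2\le\|u\|_\infty\|u\|_1/K$ on $I$, which implies (1). □

The next lemma takes the place of a Lipschitz condition on the link.

**LEMMA 3.** *Let $\langle\cdot\rangle$ be a weighted average, with $\bar p=\langle p\rangle$ and $\bar t=\langle t\rangle$. If $(p_i-p_j)(t_i-t_j)\ge0$ for all $i,j$, then*

$$\langle p(t-\bar t)\rangle\ge\tfrac14\langle|p-\bar p|\rangle\langle|t-\bar t|\rangle,\tag{2}$$

$$\langle p|t-\bar t|\rangle\le\langle p(t-\bar t)\rangle+\bar p\,\langle|t-\bar t|\rangle.\tag{3}$$

PROOF. With normalized weights $\omega$, the left side of (2) equals $\sum_{i<j}\omega_i\omega_j(p_i-p_j)(t_i-t_j)$, a sum of nonnegative terms. The sets $\{p>\bar p\}$ and $\{t>\bar t\}$ are nested. By symmetry, assume the first lies in the second. A pair with $p_i>\bar p$ and $t_j\le\bar t$ then contributes at least $\omega_i\omega_j(p_i-\bar p)(\bar t-t_j)$. Summing over these pairs gives (2).

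For (3), write $|t-\bar t|=(t-\bar t)+2(\bar t-t)_+$. Since $(\bar t-t)_+$ is ordered oppositely to $p$, their covariance is nonpositive. Thus $2\langle p(\bar t-t)_+\rangle\le\bar p\langle|t-\bar t|\rangle$. □

### 3.2 Finding a Violated Constraint

Fix one query, a candidate $\mathbf w$, and a parameter $\rho\le1/400$ with $1/\rho$ an integer. Let $Y=\|y\|_1$. The *levels* are $1,(1+\rho)^{-1},(1+\rho)^{-2},\dots$, ending with the first that is at most $1/M$. There are $L=O(\Lambda/\rho)$ of them. For a sufficiently large integer constant $C_0$ and each level $c$, set

$$Z=\frac{C_0\Lambda\lceil\sqrt{D(Y+D)}\,\rceil}{\rho},\qquad K_c=\left\lceil\frac Z{\rho c}\right\rceil,\qquad k_c=24DK_c,\qquad\Theta=\frac{48DZ}\rho.$$

Note that $Z\le\rho cK_c$ and $ck_c\le\Theta$.

We maintain an estimate $q$ of $p$ whose entries are levels, with level sets $B_c=\{i:q_i=c\}$. A set $H$ is a *witness* if

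$$|y(H)-q(H)|>\rho q(H)+Z.$$

To *move* a witness, raise each of its entries by one level if $y(H)>q(H)$, and otherwise lower each by one level. Entries that cannot move further stay unchanged.

For each level $c$ with $|B_c|\ge k_c$, let $A_c$ be the $k_c$ members of $B_c$ ranked last by $\sigma_{\mathbf w}$. Such a level has two kinds of *blocks*.

- The *plain block* is $B_c$. Its only *part* is $B_c$ itself.
- Suppose $c'\le(1-200\rho)c$, and at least $k_c$ members of $B_{c'}$ precede all of $A_c$. Let $A'$ be the first $k_c$ of them. Then $A_c\cup A'$ is a *crossed block*, with parts $A_c$ and $A'$.

Each block $B$ of level $c$ receives weights $\alpha$ from Lemma 2 with $K=K_c$. The *core* of a part consists of its members with $\alpha_i=1$, and omits at most $k_c/2$ documents. To look for further witnesses in $B$, we solve a linear program.

**OPTIMIZATION PROBLEM 1.**

$$\max_{f\text{ affine}}\ \sum_{i\in B}\big[(y_i-q_i)u_i-\rho q_i|u_i|\big]\qquad\text{s.t. }u_i=\alpha_if(\phi_i),\quad\|u\|_\infty\le1.$$

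With $H_s^\pm=\{i\in B:\pm u_i>s\}$, the objective equals

$$\int_0^1\Big[(y-q)(H_s^+)-\rho q(H_s^+)+(q-y)(H_s^-)-\rho q(H_s^-)\Big]ds.\tag{4}$$

If it exceeds $2Z$, one of the sets $H_s^\pm$ is a witness, and sorting $u$ finds it.

**Algorithm 2: Finding a violated constraint**

1. Set every $q_i$ to the lowest level.
2. Form the blocks and their weights.
3. If a level set, a part or a core is a witness, move it and go to step 2.
4. If OP 1 has value above $2Z$ on some block, move the resulting witness and go to step 2.
5. If there is no crossed block, accept. Otherwise take one and return

$$\mathbf v=\frac{\sum_{i\in A_c}\alpha_i\phi_i}{\alpha(A_c)}-\frac{\sum_{i\in A'}\alpha_i\phi_i}{\alpha(A')}.$$

#### 3.2.1 Proof of Correctness

We first bound the number of moves. This also limits how far the algorithm can adapt to the noise.

**LEMMA 4.** *Algorithm 2 makes at most $J=\sqrt{(Y+D)/D}$ moves.*

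PROOF. The potential $\Psi=\sum_i(q_i-y_i\ln q_i)$ is nonnegative and starts at no more than $(Y+1)\Lambda$. Let $H'$ be the members of a witness whose entries change.

In an upward move, the other members have $q_i=1\ge y_i$, so $y(H')>(1+\rho)q(H')+Z$. The potential changes by

$$\rho q(H')-y(H')\ln(1+\rho)\le\rho q(H')-\frac{\rho\, y(H')}{1+\rho}<-\frac{\rho Z}{1+\rho}.$$

In a downward move, the other members have total $q$-mass at most 1, so $y(H')<(1-\rho)q(H')+1-Z$. The potential changes by at most $-\rho(1-\rho)q(H')+\rho y(H')<-\rho(Z-1)$.

Each move thus lowers $\Psi$ by at least $\rho Z/2$. There are at most $2(Y+1)\Lambda/(\rho Z)\le J$ moves. □

The *test sets* of an estimate $q$ are its level sets together with the following sets, for every $\mathbf w$ and every resulting block $B$: the parts, the cores, and all sets $\{i\in B:\alpha_if(\phi_i)>s\}$ with $f$ affine and $s$ real.

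**LEMMA 5.** *With probability at least $1-\delta$, the following holds for all training queries and all $\mathbf w$. Every test set $H$ of every estimate visited by Algorithm 2 satisfies*

$$|y(H)-p(H)|\le\rho p(H)+Z.\tag{5}$$

PROOF. Fix a query and a number $Y\in\{0,\dots,M\}$, used only to set the parameters. We do not condition on $\|y\|_1=Y$.

Any $h$ linear forms in $d$ variables have at most $(2h+1)^d$ sign patterns. Hence there are at most $M^{2N}$ rankings $\sigma_{\mathbf w}$. For a given $q$, each ranking produces at most $M^2$ blocks, and each block at most $(2M+1)^{N+2}+4$ test sets. An estimate therefore has $e^{O(D\Lambda)}$ test sets.

Consider every estimate reachable from the initial one by shifting at most $J$ successive test sets, each in either direction. Let $\mathcal H_Y$ contain all test sets of these estimates. This family does not depend on the judgments, and

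$$\ln|\mathcal H_Y|=O((J+1)D\Lambda)\le C_1\Lambda\sqrt{D(Y+D)},$$

where $C_1$ does not depend on $C_0$.

For fixed $H$, Bernstein's inequality with $x=\rho p(H)+Z$ bounds the failure probability of (5) by

$$2\exp\left(-\frac{x^2}{2p(H)+2x/3}\right)\le2e^{-\rho Z/3}.$$

For large $C_0$, a union bound over $\mathcal H_Y$, the $M+1$ values of $Y$ and the $n$ queries gives total failure probability at most $\delta$. By Lemma 4, the family for the realized $Y$ contains all the required sets. □

Assume this event from now on, and let $q$ be the estimate at step 5. No level set, part or core is a witness. For these sets, (5) therefore gives

$$|p(H)-q(H)|\le3\rho q(H)+3Z.\tag{6}$$

The following lemma is the main step. It says that if $p$ varies on a block, then $q$ correlates there with every correct score.

**LEMMA 6.** *Let $B$ be a block of level $c$, and let $\langle\cdot\rangle$ be its $\alpha$-weighted average. Let $\mathbf w^*$ be any vector that sorts the query, and put $t_i=\mathbf w^{*T}\phi_i$ and $u_i=\alpha_i(t_i-\bar t)$. If $\langle|p-\bar p|\rangle>40\rho c$, then $\sum_{i\in B}q_iu_i>0$.*

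PROOF. Since $p$ is not constant on the support of $\alpha$, neither is $t$. Thus $u\ne0$. Applying (6) to the parts gives $p(B)\le(1+3\rho)c|B|+6Z\le\frac32c|B|$. As $\alpha(B)\ge|B|/2$, we have $\bar p\le3c$.

By (1), $Z\|u\|_\infty\le\rho c\|u\|_1$. OP 1 has value at most $2Z$, and $q_i\le c$ on $B$, so

$$\sum(y_i-q_i)u_i\le\rho\sum q_i|u_i|+2Z\|u\|_\infty\le3\rho c\|u\|_1.$$

Integrating (5) over the sets $\{\pm u_i>s\}$ as in (4), and then using (3), gives

$$\sum(p_i-y_i)u_i\le\rho\sum p_i|u_i|+2Z\|u\|_\infty\le\rho\sum p_iu_i+5\rho c\|u\|_1.$$

Finally, (2) gives $\sum p_iu_i\ge10\rho c\|u\|_1$. Together these yield

$$\sum q_iu_i\ge\big(10(1-\rho)-8\big)\rho c\|u\|_1>0.\qquad\square$$

On crossed blocks, Lemma 6 shows that constraints are valid. On plain blocks, it shows that $q$ is accurate.

**THEOREM 3.** *Suppose the event of Lemma 5 holds and some vector sorts the query.*

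*(a) If Algorithm 2 returns $\mathbf v$, then $\mathbf v^T\mathbf w\le0<\mathbf v^T\mathbf w^*$ for every $\mathbf w^*$ that sorts the query.*

*(b) If it accepts, some $m\in[0,1]^M$ that is nonincreasing along $\sigma_{\mathbf w}$ satisfies*

$$\|p-m\|_1=O\big(\rho R+N^3\Lambda^6/\rho^9\big).$$

PROOF. (a) All of $A'$ precedes all of $A_c$, so $\mathbf v^T\mathbf w\le0$.

Each core has at least $k_c/2$ members. By (6), the unweighted means of $p$ on the two cores are within $4\rho c$ of $c$ and $c'$, respectively. They differ by at least $192\rho c$. Since $\alpha(B)\le2k_c$,

$$\langle|p-\bar p|\rangle\ge\frac{k_c/2}{2k_c}\cdot192\rho c=48\rho c.$$

Lemma 6 and $\sum u_i=0$ give $(c-c')\sum_{i\in A_c}u_i>0$. The weighted mean of $t$ is therefore above $\bar t$ on $A_c$ and below it on $A'$. This says that $\mathbf v^T\mathbf w^*>0$.

(b) We first compare $p$ with $q$. On a plain block $B$ we have $\sum q_iu_i=c\sum u_i=0$, so Lemma 6 forces $\langle|p-\bar p|\rangle\le40\rho c$. Its core $F$ then satisfies $\sum_F|p_i-\bar p|\le40\rho c|B|$. Using (6),

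$$\sum_F|p_i-c|\le2\sum_F|p_i-\bar p|+\big|p(F)-c|F|\big|\le83\rho c|B|+3Z.$$

Applying (6) to both $B$ and $F$ gives

$$\sum_{B\setminus F}|p_i-c|\le p(B\setminus F)+c|B\setminus F|\le ck_c+6\rho c|B|+6Z.$$

A level set with fewer than $k_c$ members contributes at most $p(B_c)+c|B_c|\le3\Theta$ to $\|p-q\|_1$. Summing over levels,

$$\|p-q\|_1\le89\rho\|q\|_1+3L\Theta.\tag{7}$$

Since $89\rho<1/4$, it also follows that $\|q\|_1\le2R+4L\Theta$.

We next construct $m$. For each level with $|B_c|\ge k_c$, let $r_c$ be the position of the first member of $A_c$. Give the document in position $j$ the value $\max\{c:r_c\ge j\}$, or zero if there is no such level. This $m$ is nonincreasing along $\sigma_{\mathbf w}$. Documents with $m_i\ne q_i$ fall into three cases.

- If $m_i<q_i=c$, then $i\in A_c$ or $|B_c|<k_c$. These documents contribute at most $L\Theta$ to $\|q-m\|_1$.
- If $m_i=c$ and $q_i=c'\le(1-200\rho)c$, then $i$ precedes all of $A_c$. There is no crossed block, so each pair $c,c'$ accounts for fewer than $k_c$ such documents. They contribute at most $L^2\Theta$.
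- Otherwise $0<m_i-q_i<200\rho m_i\le400\rho q_i$.

With (7), this gives $\|p-m\|_1=O(\rho R+L^2\Theta)$. By the AM–GM inequality,

$$L^2\Theta=O\left(\frac{\Lambda^3D^{3/2}\sqrt{Y+D}}{\rho^4}\right)=O\left(\rho(Y+D)+\frac{D^3\Lambda^6}{\rho^9}\right).$$

The whole corpus is the initial level set, so (5) gives $Y\le2R+Z$. Also $Z\le(Y+D)/2+O(D\Lambda^2/\rho^2)$. Hence $Y+D=O(R+D\Lambda^2/\rho^2)$, and the claim follows. □

#### 3.2.2 Running Time

Algorithm 2 makes at most $J+1$ passes. Each applies Lemma 2 and solves a linear program on at most $L^2$ blocks. Its time is therefore polynomial in the input length, the length of $\mathbf w$, $\Lambda$ and $1/\rho$.

For Algorithm 1, consider the inequalities $\mathbf w^T(\phi_i-\phi_j)\ge1$ over all pairs with $p_i>p_j$ within a training query. They are feasible and have integer coefficients determined by the input, so they have a solution of polynomial bit length. The vectors sorting all queries thus contain a ball of radius $2^{-P}$ inside the ball of radius $2^P$ about the origin. Here $P$ is a known polynomial in the input length.

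We use the central-cut ellipsoid method [10, Theorem 3.2.1]. Started from the larger ball and given cuts that retain the smaller one, it maintains an ellipsoid containing the smaller ball, using numbers of polynomial length. After $\mathrm{poly}(N,P)$ cuts the ellipsoid's volume would fall below that ball's volume. We take this as the iteration limit. On the event of Lemma 5, Theorem 3(a) shows that every cut is valid, so all queries must accept before the limit is reached.

### 3.3 Proof of Theorem 1

Take $1/\rho$ to be a sufficiently large constant multiple of $\ln(1/\epsilon)/\epsilon$, rounded to an integer. For a training query with $R\ge R_0$, Theorem 3(b) gives $\|p-m\|_1=O(\rho R)$. By Lemma 1 its regret is $O(\rho\ln(1/\rho))$, which is at most $\epsilon$. This proves (a).

Both the regret and the observed AP lie in $[0,1]$ and depend on $\mathbf w$ only through $\sigma_{\mathbf w}$. On $n$ queries, there are at most $(nM^2)^N$ distinct tuples of rankings. By symmetrization and Massart's finite class lemma [20, Chapter 26], with probability at least $1-\delta$ the training means of both quantities are within $O(\sqrt{N\Lambda/n})\le\epsilon$ of their expectations, uniformly in $\mathbf w$.

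The expected regret of the output is then at most $2\epsilon$. Its expected AP is thus within $2\epsilon$ of that of any linear function, and passing to training means costs another $2\epsilon$. This proves (b). □

## 4. LOWER BOUND SETUP

We now construct the distributions for Theorem 2. Let $\kappa\ge8$ and $\ell$ be integers, to be fixed in Section 5.3, and put

$$M=\lfloor e^\ell\rfloor,\qquad d=\kappa^2\ell,\qquad W=\kappa\ell,\qquad Q=2^d,\qquad\pi=\epsilon/2.$$

### 4.1 Choosing Queries

A distribution $P_s$ is indexed by secrets $s_1,\dots,s_M\in\{0,\dots,Q-1\}^d$. To draw a query, choose independent uniform vectors $a_i\in\{0,1\}^d$ and independent bits $\beta_i$ of mean $\pi$. Set

$$b_i=(a_i^Ts_i+\beta_i)\bmod Q.$$

Document $i$ is *central* if $|a_i^Ts_i-\|s_i\|_1/2|\le WQ$. The query is *clean* if all its documents are central and $\|\beta\|_1\ge\pi M/2$. A clean query has $p=\beta$. Any other query has $p_i=\pi$ for all $i$. In both cases $R\ge\pi M/2$.

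By Hoeffding's inequality, a document fails to be central with probability at most $2e^{-2W^2/d}\le2/M^2$. With a Chernoff bound, a query is clean with probability at least $1-2/M-e^{-\pi M/8}$.

### 4.2 Generating Features

Each document has its own group of coordinates and is zero on the other groups. Its group lists the monomials in $(a_i,b_i)$ that have degree at most $4W+4$ and are multilinear in $a_i$. The bound $\sum_{j\le h}\binom dj\le(ed/h)^h$ shows that there are at most $\exp(C_2\ell\kappa\ln\kappa)$ features in all, for an absolute constant $C_2\ge1$.

For a central document, $\lfloor(a_i^Ts_i+\beta_i)/Q\rfloor$ lies in a set $I_i$ of at most $2W+2$ integers determined by $s_i$. Choose $\mathbf w^*$ so that

$$\mathbf w^{*T}\phi_i=\prod_{j\in I_i}(b_i-a_i^Ts_i+jQ)^2.$$

Every expression being squared is congruent to $\beta_i$ modulo $Q$, and for a central document one of them equals $\beta_i$. The score of a central document is thus zero if $\beta_i=0$ and positive if $\beta_i=1$. So $\mathbf w^*$ sorts every clean query and has AP 1 on it. It sorts the other queries trivially.

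## 5. LOWER BOUND ANALYSIS

Let $P_0$ be the distribution in which all $(a_i,b_i)$ are independent and uniform, and the judgments are independent bits of mean $\pi$, independent of the features. We show that, for uniformly random $s$, a fixed statistic rarely distinguishes $P_s$ from $P_0$.

### 5.1 A Single Document

Put $\eta=3(3/4)^{d/2}$. For a single secret $s$, let $\lambda_s(a)$ indicate centrality.

**LEMMA 7.** *For every $h:\{0,1\}^d\times\mathbb Z_Q\to[-1,1]$ and every bit $\beta$,*

$$\mathbb E_s\big|\mathbb E_a\,h(a,a^Ts+\beta)-\mathbb E_{a,b}\,h(a,b)\big|\le\eta,\tag{8}$$

$$\mathbb E_s\big|\mathbb E_a\,\lambda_s(a)\big(h(a,a^Ts+1)-h(a,a^Ts)\big)\big|\le\eta.\tag{9}$$

PROOF. Each left side has the form $\mathbb E_s|\mathbb E_aX_a(s)|$ with $|X_a|\le2$. Its square is at most $\mathbb E_{a,a'}\mathbb E_s[X_aX_{a'}]$, where $a'$ is an independent copy of $a$. Except with probability $(3/4)^d$, some coordinate equals 1 in $a$ and 0 in $a'$. Average over that coordinate of $s$, keeping the others fixed.

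For (8), take $X_a=h(a,a^Ts+\beta)-\mathbb E_bh(a,b)$. Then $X_{a'}$ is constant and $X_a$ averages to zero.

For (9), $\lambda_s(a)\lambda_s(a')$ is the indicator of an interval of values of the coordinate. The difference of $h$-values for $a'$ is constant, and the difference for $a$ telescopes over the interval. The average is therefore at most $4/Q$ in absolute value.

In both cases the square is at most $4(3/4)^d+4/Q\le\eta^2$. □

### 5.2 An Entire Query

**LEMMA 8.** *Every statistic $h$ satisfies*

$$\mathbb E_s\big|\mathbb E_{P_s}h-\mathbb E_{P_0}h\big|\le\xi:=3M\eta+2e^{-\pi M/8}.$$

PROOF. Dropping the condition on $\|\beta\|_1$ from the definition of a clean query changes the expectation by at most $2e^{-\pi M/8}$. Let $z^\beta=(a_i,(a_i^Ts_i+\beta_i)\bmod Q)_{i\le M}$ and $\lambda=\prod_i\lambda_{s_i}(a_i)$. Let $y'$ be an independent copy of $\beta$. The modified expectation is

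$$\mathbb E\,h(z^\beta,y')+\mathbb E\,\lambda h(z^\beta,\beta)-\mathbb E\,\lambda h(z^\beta,y').\tag{10}$$

We alter each term one document at a time. At step $i$, condition on $\beta$, $y'$, and the secrets and data of all other documents. These are independent of $(s_i,a_i)$, so Lemma 7 applies.

In the first term, replace $b_i$ by a uniform value. By (8), the absolute change has mean at most $\eta$ over $s$. After $M$ steps this term is $\mathbb E_{P_0}h$.

In the other two terms, replace $\beta_i$ by zero inside $z^\beta$ only. By (9), each step costs at most $\eta$. The terms become $\mathbb E\lambda h(z^0,\beta)$ and $\mathbb E\lambda h(z^0,y')$. These are equal and cancel in (10). □

### 5.3 Proof of Theorem 2

Set $\ell=\lfloor\ln N/(C_2\kappa\ln\kappa)\rfloor$ and pad the features with zeros to dimension $N$. Choose $\kappa$ to be a sufficiently large constant multiple of $k\ln(k+1)$, rounded up, so that $d=\kappa^2\ell\ge30k\ln N$ for large $N$. Let $\gamma=1/(2C_2\kappa\ln\kappa)$. For large $N$, we have $\pi M/2\ge N^\gamma$, and queries are clean with probability at least $1-\epsilon$. This proves (a). The same choices give $N^{2k}\xi\to0$.

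For (b), fix the learner's random bits. Answer each request by its value under $P_0$ when that is within tolerance, and by its true value otherwise. Consider the run in which all answers come from $P_0$. Its requests and its output do not depend on $s$. By Lemma 8 and Markov's inequality, the actual run departs from it with probability at most $N^{2k}\xi$ over $s$.

The AP of that output is itself a statistic. Under $P_0$, given $r\ge1$ relevant documents, their positions form a uniformly random set. The expected AP is then

$$\frac1r\sum_{j=1}^M\frac1j\left(\frac rM+(j-1)\frac{r(r-1)}{M(M-1)}\right)\le\frac{1+\ln M}M+\frac rM.$$

Averaged over $s$ and the random bits, the learner's MAP is therefore at most

$$\pi+\frac{1+\ln M}M+(N^{2k}+1)\xi,$$

which is at most $\epsilon$ for large $N$. Some $s$ attains at most this average. □

## 6. CONCLUSIONS AND FUTURE WORK

We have shown that MAP can be optimized to within $\epsilon$ in polynomial time when judgments are independent, one linear function sorts every query, and each query has polynomially many relevant documents. The queries need share nothing beyond that linear function. For efficient SQ learners, the polynomial requirement cannot be replaced by any bound of the form $N^{o(1)}$.

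Three questions remain. First, we have not determined the best exponent of $N$, and Theorem 2 leaves open a tradeoff between that exponent and the running time. Second, the lower bound applies only to SQ learners, and a version for all efficient algorithms would need a different argument. Third, our algorithm is not practical, because of its use of the ellipsoid method and its dependence on $\epsilon$. Its constraints have a simple form, requiring one weighted centroid of documents to outscore another, and it would be useful to test them within a structural SVM.
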